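\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\head}[1]{\medskip\noindent\underline{\textbf{#1}}}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}}

\title{Minimax Regret of Position-Aware Multinomial Logit Bandits\\ with Hidden Browsing Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A platform repeatedly fills $K$ ranked positions from a catalog of $N$ products. Each customer views a random number of top positions and chooses among them by a Multinomial Logit (MNL) model. The platform sees the purchase but not the browsing depth, and it knows neither the attractions nor the depth distribution. This is the learning version of product framing and display optimization, and it contains the position-aware MNL bandit as a special case.

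We determine its minimax regret, up to logarithmic factors, for all horizons $T$ above a fixed polynomial in $N$. If every product--position pair has its own attraction, the rate is $\tilde\Theta(\sqrt{KNT})$, the same as when customers see the whole display. If attractions are position-free or multiplicative, the rate is $\tilde\Theta(\sqrt{NT}+K\sqrt T)$, although there are only $O(N)$ parameters. The second term disappears when the depth distribution is known. The upper bounds hold uniformly over all instances, with no lower bound on attractions or viewing probabilities and no identifiability condition. They rest on a closed-form inverse of the demand map, whose Jacobian is the Green's matrix of an electrical network on a tree.
\end{abstract}

\section{Introduction}

The Multinomial Logit (MNL) model is the usual starting point for learning what to offer to customers who substitute among products. On a ranked page, demand also depends on where each product appears. The literature accounts for this in two ways.

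In the first, a position changes the \emph{attraction} of the product that occupies it, and every customer compares all displayed products. Chen et al.\ (2026) study learning in this setting. They obtain regret $\tilde\Theta(\sqrt{NT})$ for attractions $v_i\theta_k$ with known position factors $\theta_k$, and $\tilde\Theta(\sqrt{KNT})$ for arbitrary attractions $v_{i,k}$. Both rates are the square root of the horizon times the number of parameters, so structure makes learning cheaper.

In the second, a position determines whether a product is \emph{seen}. A customer scrolls to a random depth and chooses among the products above it. This is the behavior in the product framing model of Gallego et al.\ (2020) and the display optimization model of Aouad and Segev (2021). Those papers take all parameters as given. When the parameters must be learned from sales, we know of no earlier $\sqrt T$ regret bound against the optimal display that is polynomial in $N$ and $K$.

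The standard tools do not apply, because demand is now a mixture of $K$ MNL models. The odds of a product against the outside option depend on the rest of the display, which biases both epoch-based and pairwise estimators. A product that sells poorly may be unattractive or rarely seen, and these two explanations imply different amounts of cannibalization. In some instances no experiment can separate them.

This paper allows both kinds of position effects at once and determines the regret.

\subsection{Our Contributions}

\textbf{Hidden depth does not change the rate under general position effects.}
Suppose the log-attractions lie in a known affine space of dimension at most $d$, where $d\ge N$. Our policy has regret $\tilde O(\sqrt{(d+K^2)T})$ plus a term polynomial in $N$ and $\log T$ (Theorem~\ref{thm:upper}). For arbitrary attractions, $d=NK$ and the leading term is $\tilde O(\sqrt{KNT})$. This is optimal even when customers see the whole display. No part of the bound depends on the instance.

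\textbf{It changes the rate under structured position effects.}
Every policy has regret $\Omega(K\sqrt T)$, already when attractions do not depend on the position (Theorem~\ref{thm:lower}). The framing and multiplicative models therefore have rate $\tilde\Theta(\sqrt{NT}+K\sqrt T)$. When $N$ is of order $K$, the framing model with $O(K)$ parameters is as hard as the general model with $K^2$ parameters. The extra term comes from not knowing the depth distribution: if it is known, the rate returns to $\tilde\Theta(\sqrt{NT})$, even though individual depths stay hidden.

\textbf{An explicit inverse of the demand map.}
We express the attractions in closed form through purchase and viewing probabilities (Lemma~\ref{lem:inverse}). We then show that errors in log-attractions cannot cancel in the purchase probabilities by more than a logarithmic factor (Lemma~\ref{lem:network}). As a result, a union bound over polynomially many quantities controls all displays at once.

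\medskip
Our results are statistical. The policies search over displays and are not polynomial-time. The bounds match for $T\ge N^{C}$, where the absolute constant $C$ is large and not optimized. For every horizon we prove the weaker bound $\tilde O(NK^4\sqrt T)$ (Proposition~\ref{prop:all}).

\subsection{Related Literature}

\textbf{Position-aware MNL bandits.}
Without positions, the minimax regret is $\tilde\Theta(\sqrt{NT})$ (Agrawal et al.\ 2019, Chen and Wang 2018). Multiplicative effects are studied offline by Abeliuk et al.\ (2016), and online by Grant and Leslie (2023), Luo et al.\ (2025) and Chen et al.\ (2026). The last paper is closest to ours, and we adopt its action set and attraction classes. In all of these works the customer considers the full display. Table~\ref{tab:rates} compares the rates.

\begin{table}[h]
\centering\small
\caption{Minimax regret up to logarithmic factors, for $2\le K\le N/4$ and long horizons. The column for fully seen displays collects results of Agrawal et al.\ (2019), Chen and Wang (2018) and Chen et al.\ (2026).}
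\label{tab:rates}
\begin{tabular}{lccc}
\hline\hline
Attractions & Full display seen & Hidden depth, & Hidden depth,\\
 & (earlier work) & known distribution & unknown distribution\\
\hline
$v_i$ & $\sqrt{NT}$ & $\sqrt{NT}$ & $\sqrt{NT}+K\sqrt T$\\
$v_i\theta_k$, $\theta$ known & $\sqrt{NT}$ (for fixed $\min_k\theta_k$) & $\sqrt{NT}$ & $\sqrt{NT}+K\sqrt T$\\
$v_i\theta_k$, $\theta$ unknown & $\sqrt{NT}$ to $\sqrt{KNT}$ & $\sqrt{NT}$ & $\sqrt{NT}+K\sqrt T$\\
$v_{i,k}$ & $\sqrt{KNT}$ & $\sqrt{KNT}$ & $\sqrt{KNT}$\\
\hline\hline
\end{tabular}
\end{table}

\textbf{Ranking with limited attention.}
With known parameters, Gallego et al.\ (2020) prove NP-hardness and give constant-factor approximations, and Aouad and Segev (2021) give an approximation scheme under MNL. Learning has mostly been studied in cascade models (Kveton et al.\ 2015), where a product never loses sales to one below it. Chen et al.\ (2020) add random attention spans to that model and bound regret against an approximation algorithm. Ferreira et al.\ (2022) allow attention to be correlated with taste, and learn a greedy ranking that earns at least half of the optimal engagement. Our benchmark is the exact optimal revenue.

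\textbf{Sources of our techniques.}
We use phased elimination with experimental design (Lattimore and Szepesv\'ari 2020). Our design combines the criteria of Kiefer and Wolfowitz (1960) and Kiefer (1961). Inverting market shares is due to Berry (1994), and our formula resembles the product-limit estimator of Lynden-Bell (1971). Two subroutines follow the width-based analysis of Russo and Van Roy (2013) and the bilinear residual argument of Du et al.\ (2021). The linearization is in the spirit of the tangential cone condition of Hanke et al.\ (1995). Electrical networks appear in the analysis of pairwise comparisons by Hendrickx et al.\ (2019). The lower bound embeds a hypercube problem of the kind used by Dani et al.\ (2008).

\subsection{Notations and Organization}

\textbf{Notations.}
Write $[n]=\{1,\dots,n\}$, $j\wedge k=\min\{j,k\}$ and $L=\log(3NT)$. The letter $C$ denotes a sufficiently large absolute constant that may change between uses. The notation $O(\cdot)$ hides absolute constants, and a tilde also hides powers of $L$. The symbol $\poly$ denotes a factor at most $(NL)^C$. An event holds \emph{with high probability} if, given the past, it fails with probability at most $1/(4T^2)$.

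\textbf{Organization.}
Section~\ref{sec:model} defines the problem. Section~\ref{sec:upper} gives the policy and its guarantee, Section~\ref{sec:lower} gives the lower bound, and Section~\ref{sec:conclusion} concludes. All proofs are in the supplement.

\section{Problem Formulation}\label{sec:model}

There are $N\ge2$ products with known revenues $r_i\in[0,1]$, and $K\le N$ positions numbered from the top. A \emph{pair} $e=(i,k)$ places product $i$ at position $k$. A \emph{display} $S$ is a set of pairs that repeats no product and no position, and $\cF$ is the set of displays. Positions may be left empty. Two distinct pairs are \emph{compatible} if they form a display.

A \emph{model} consists of attractions $v\in(0,1]^{N\times K}$ and a distribution $\lambda$ on $[K]$. Each customer independently draws a depth $\ell\sim\lambda$ and makes an MNL choice among positions $1,\dots,\ell$ and an outside option of attraction one. Position $k$ is thus viewed with probability $\Lambda_k=\sum_{\ell\ge k}\lambda_\ell$.

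Given $S$, let $a_k=v_{i,k}$ if $(i,k)\in S$, and $a_k=0$ if position $k$ is empty. The probability of a purchase at position $k$ is
\begin{equation}\label{eq:choice}
p_k(S)=a_kq_k,\qquad\text{where}\quad q_k=\sum_{\ell\ge k}\frac{\lambda_\ell}{B_\ell},\qquad B_\ell=1+\sum_{j=1}^{\ell}a_j .
\end{equation}
The no-purchase probability is $p_0=q_1$. The expected revenue is $R(S)=\sum_{(i,k)\in S}r_ip_k(S)$.

In round $t$, a policy $\pi$ picks $S_t\in\cF$ from the history and observes only the customer's choice. Its regret is
\[
\mathrm{Regret}(T,\pi)=\mathbb E\sum_{t=1}^T\Bigl(\max_{S\in\cF}R(S)-R(S_t)\Bigr).
\]

\subsection{Framing, Multiplicative and General Position Effects Models}

The platform knows an affine space $\cX\subseteq\mathbb R^{N\times K}$ that contains $\log v=(\log v_{i,k})$. Let $\cX_0$ be its direction space and $d=\max\{N,\dim\cX\}$. The main examples are:
\begin{itemize}
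\item the \emph{framing model} $v_{i,k}=v_i$, with $d=N$;
\item the \emph{multiplicative model} $v_{i,k}=v_i\theta_k$, with $d=N$ for known $\theta$ and $d=N+K-1$ for unknown $\theta$;
\item the \emph{general model}, with $d=NK$.
\end{itemize}
Setting $\lambda_K=1$ gives the models of Chen et al.\ (2026). A layout in pages corresponds to a $\lambda$ supported on the last position of each page.

\section{Algorithm Design and Regret Analysis for Hidden Depth}\label{sec:upper}

Our policy, Inverse-Demand Elimination (IDE), keeps a set $\cA$ of active displays. In each phase it offers only active displays and estimates the purchase probabilities of all of them. It first finds a \emph{pilot} model whose error is too large by a polynomial factor. It then removes that factor by a regression on the pilot's error.

The policy uses a threshold $\kappa=(NL)^{-C_1}$. The absolute constant $C_1$ is chosen last, so that $\poly\cdot\sqrt\kappa\le1$ for each of the finitely many factors $\poly$ in the analysis. None of those factors depends on $C_1$. We assume $\kappa\ge1/T$, since otherwise Theorem~\ref{thm:upper} is trivial. In particular $\log(1/\kappa)\le L$.

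\begin{algorithm}[h]
\caption{Inverse-Demand Elimination (IDE)}\label{alg:ide}
\begin{algorithmic}[1]
\State \textbf{Initialization:} Run the warm start to obtain $\cM_0$. Set $\cA=\cF$ and $n=\lceil\kappa^{-7}\rceil$.
\While{rounds remain}
\State Use $n$ rounds to find a pilot in $\cM_0$, with purchase probabilities $\tilde p$. \Comment{Lemma~\ref{lem:pilot}}
\State Use $n$ rounds to estimate $\delta=p-\tilde p$ on ordinary displays. \Comment{Lemma~\ref{lem:ordinary}}
\State Use $3n$ rounds to estimate $\delta$ on solitary displays. \Comment{Lemma~\ref{lem:solitary}}
\State Set $\hat\delta_k(S)=0$ for $k\notin H(S)$, and $\hat R(S)=\sum_{(i,k)\in S}r_i(\tilde p_k(S)+\hat\delta_k(S))$.
\State Keep those $S\in\cA$ with $\hat R(S)\ge\max_{\cA}\hat R-2\varepsilon_n$, where $\varepsilon_n=C(L^{3/2}\sqrt d+KL^3)/\sqrt n$.
\State Double $n$.
\EndWhile
\end{algorithmic}
\end{algorithm}

Rounds that a step does not need are spent on any active display. If a set of candidates becomes empty, the policy acts arbitrarily.

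\head{The inverse demand map.}
Let $P_k=\sum_{j=k}^Kp_j$, with $P_{K+1}=0$. Let $s_e=\Lambda_kv_e/(1+v_e)$ be the purchase probability of the display that consists of $e=(i,k)$ alone.

\begin{lemma}[Inversion]\label{lem:inverse}
For every model and every display $S$, the following hold.
\begin{enumerate}
\item[(i)] $\rho_k^-:=\Lambda_k-P_k=B_{k-1}q_k$ and $\rho_k^+:=\Lambda_k-P_{k+1}=B_kq_k$. Moreover, $\rho_l^\pm\ge q_l\ge p_k$ for $l\le k$.
\item[(ii)] $B_kp_k+a_kP_{k+1}=a_k\Lambda_k$.
\item[(iii)] If $p_k>0$, then
\[
\log a_k=\Psi_k(p,\Lambda):=\log p_k-\sum_{l\le k}\log(\Lambda_l-P_l)+\sum_{l<k}\log(\Lambda_l-P_{l+1}).
\]
\item[(iv)] If $e=(i,k)\in S$, then $s_e/K\le p_k\le s_e\le P_1$.
\end{enumerate}
\end{lemma}

For fixed $p$, identity (ii) is affine in the quantities $v_{i,k}$ and $v_{i,k}\Lambda_k$, which will give the pilot. Formula (iii) is additively separable in $\Lambda_1,\dots,\Lambda_K$, which will give the sharp rate. Its derivative in $p_j$, $j\in[K]$, is
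\begin{equation}\label{eq:jac}
\frac{\partial\Psi_k}{\partial p_j}=\frac{\mathbf 1\{j=k\}}{p_k}+t_{j\wedge k},\qquad
t_k=\frac1{\rho_k^-}+\sum_{l<k}\Bigl(\frac1{\rho_l^-}-\frac1{\rho_l^+}\Bigr).
\end{equation}

\begin{lemma}[No cancellation]\label{lem:network}
Let $H\subseteq[K]$ be nonempty with $p_k\ge\underline p>0$ on $H$, and let $M$ be the matrix \eqref{eq:jac} restricted to $H\times H$. Then $M$ is invertible. With the convention $x_0=0$, there are weights $c_{jk}=c_{kj}\ge0$ for distinct $j,k\in H\cup\{0\}$ such that
\begin{equation}\label{eq:lap}
(M^{-1}x)_k=\sum_{j\ne k}c_{jk}(x_k-x_j)\qquad\text{and}\qquad\|M^{-1}x\|_1\le2\sum_{k\in H}p_k|x_k| .
\end{equation}
If the entries $x_k$ are vectors in a Euclidean space, then
\begin{equation}\label{eq:nocancel}
\sum_{j<k}c_{jk}\|x_k-x_j\|\le\bigl(2+\log(1/\underline p)\bigr)\sum_{k\in H}\|(M^{-1}x)_k\| .
\end{equation}
\end{lemma}

\head{Warm start.}
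Offer each display with one or two pairs $\lceil CL\kappa^{-14}\rceil$ times. Let $\cM_0$ be the set of models with $\log v\in\cX$ whose choice probabilities on these displays are within $\kappa^7$ of the observed frequencies.

Let $\hat s_e$ be the observed purchase frequency of $\{e\}$. A pair is \emph{heavy} if $\hat s_e\ge\kappa$. It is \emph{isolated} if it is heavy and compatible with no heavy pair. A display is \emph{solitary} if it contains an isolated pair, and \emph{ordinary} otherwise. Let $H(S)$ be the set of positions of the heavy pairs in $S$. A solitary display has exactly one such position.

\begin{lemma}[Warm start]\label{lem:warm}
With high probability, $\cM_0$ contains the true model. Every model in $\cM_0$ has $p_k(S)\ge\kappa':=\kappa/(2K)$ for $k\in H(S)$, and $p_k(S)\le2\kappa$ for $k\in[K]\setminus H(S)$. If $S$ is ordinary and $k\in H(S)$, then any two models in $\cM_0$ agree on $\Lambda_k$ up to $O(\kappa^3)$.
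\end{lemma}

\head{Pilot estimator.}
Start from a set $\cM$ of candidate models and run $Q=\lceil CNKL\rceil$ batches of $\lfloor n/Q\rfloor$ rounds. The \emph{width} of $S$ is the supremum of $\max_{k\in[K]}|\sqrt{p'_k(S)}-\sqrt{p''_k(S)}|$ over two remaining candidates. Each batch offers an active display of largest width and records the purchase frequencies $\hat p$. It then deletes every candidate with $|\sqrt{p'_k}-\sqrt{\hat p_k}|>\alpha:=C\sqrt{QL/n}$ for some $k$. The pilot is any candidate left at the end. We mark its quantities with a tilde.

\begin{lemma}[Pilot]\label{lem:pilot}
Suppose $\cM$ contains the true model and $Q\le n\le T$. With high probability, for all $S\in\cA$ and $k\in[K]$,
\begin{equation}\label{eq:pilot}
\bigl|\sqrt{\tilde p_k(S)}-\sqrt{p_k(S)}\bigr|\le\gamma:=CNK^{7/2}L^{3/2}/\sqrt n .
\end{equation}
\end{lemma}

\head{Linearization of the pilot's error.}
In Lemmas~\ref{lem:linear}--\ref{lem:solitary} we fix a phase of IDE with $n\le T$. We assume that $\cM_0$ contains the true model and that \eqref{eq:pilot} holds. Let $\tilde M_S$ be the matrix of Lemma~\ref{lem:network} for the pilot and the set $H(S)$. For $x\in\mathbb R^{N\times K}$, let $x_S$ list the entries of $x$ on the heavy pairs of $S$. Let $\delta_S=(p_k(S)-\tilde p_k(S))_{k\in H(S)}$.

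\begin{lemma}[Linearization]\label{lem:linear}
From the pilot one can compute vectors $\Phi_{S,k}\in[-2,2]^D$, for $S\in\cA$ and $k\in H(S)$, where $K\le D=O(KL^2)$, with the following property. Let $\Phi_S$ have rows $\Phi_{S,k}$. There are $x\in\cX_0$ and $y\in[-CL,CL]^D$ such that, with $z_S=x_S+\Phi_Sy$ and $\zeta=\poly\sqrt{\kappa/n}$, every $S\in\cA$ satisfies:
\begin{enumerate}
\item[(a)] $\sum_{k\in[K]\setminus H(S)}|p_k(S)-\tilde p_k(S)|\le\zeta$;
\item[(b)] if $S$ is ordinary, then $\|\delta_S-\tilde M_S^{-1}z_S\|_1\le\zeta$;
\item[(c)] if $S$ contains an isolated pair $e=(i,k)$, then $\hat s_e/\Lambda_k\le2/3$ and $|\delta_S-\hat s_e(1-\hat s_e/\Lambda_k)z_S|\le\zeta$.
\end{enumerate}
If $\tilde\lambda=\lambda$, then (b) holds for every $S\in\cA$, with $y=0$.
\end{lemma}

The remainder $\zeta$ is small relative to the pilot's \emph{prediction} error. This matters because the parameter error need not shrink at all while only active displays are offered.

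\head{Correction by a two-block design.}
Consider arrays $f=(f_{S,k})$ indexed by ordinary $S\in\cA$ and $k\in H(S)$. Let $w_{S,k}=\tilde p_k(S)+1/K$. For a distribution $\mu$ on these displays, define
\[
\|f\|_S^2=\sum_{k\in H(S)}\frac{f_{S,k}^2}{w_{S,k}},\qquad\|f\|_\mu^2=\sum_S\mu_S\|f\|_S^2 .
\]
Define the spaces
\[
\cU=\{(\tilde M_S^{-1}x_S)_S:x\in\cX_0\},\qquad\cW=\cU+\{(\tilde M_S^{-1}\Phi_Sy)_S:y\in\mathbb R^D\}.
\]

\begin{lemma}[Design]\label{lem:design}
There is a $\mu$ for which $\|\cdot\|_\mu$ is a norm on $\cW$ and the following holds. If $\{u_a\}$ is an orthonormal basis of $\cU$ and $\{o_b\}$ completes it to one of $\cW$, then for every ordinary $S\in\cA$,
\[
\sum_a\|u_a\|_S^2\le2d\qquad\text{and}\qquad\sum_b\|o_b\|_S^2\le2D .
\]
\end{lemma}

Draw $S_1,\dots,S_n$ independently from $\mu$, and let $Y_{t,k}$ indicate a purchase at position $k$ in round $t$. The correction is
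\[
\hat\delta=\sum_a\hat\ell(u_a)u_a+\sum_b\hat\ell(o_b)o_b,\qquad
\hat\ell(f)=\frac1n\sum_{t=1}^n\sum_{k\in H(S_t)}\frac{f_{S_t,k}}{w_{S_t,k}}\bigl(Y_{t,k}-\tilde p_k(S_t)\bigr).
\]

\begin{lemma}[Ordinary displays]\label{lem:ordinary}
With high probability, every ordinary $S\in\cA$ satisfies
\[
\|\hat\delta_S-\delta_S\|_1=O\bigl((L^{3/2}\sqrt d+D\sqrt L)/\sqrt n\bigr).
\]
The term in $D$ is absent if $\cW=\cU$.
\end{lemma}

A generic confidence ellipsoid would give $d$ in place of $\sqrt d$. Lemma~\ref{lem:network} is what avoids this loss.

On solitary displays the warm start need not identify $\Lambda_k$, so the slope in Lemma~\ref{lem:linear}(c) is unknown. However, isolated pairs form a star, and a sequential least-squares procedure suffices. It is specified in the proof.

\begin{lemma}[Solitary displays]\label{lem:solitary}
Using at most $3n$ rounds on active displays, one can compute $\hat\delta$ such that, with high probability, every solitary $S\in\cA$ satisfies $|\hat\delta_S-\delta_S|=O\bigl((\sqrt{NL}+DL)/\sqrt n\bigr)$.
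\end{lemma}

\subsection{Regret Analysis}

When $\lambda$ is known, we modify IDE as follows. We keep only models with that $\lambda$, treat every display as ordinary, take $\cW=\cU$, and drop $KL^3$ from $\varepsilon_n$.

\begin{theorem}\label{thm:upper}
There is an absolute constant $C_0$ such that, for all revenues, all $\lambda$, and all $v\in(0,1]^{N\times K}$ with $\log v\in\cX$,
\[
\mathrm{Regret}(T,\mathrm{IDE})\le C_0\bigl(L^{3/2}\sqrt{dT}+L^3K\sqrt T\bigr)+(NL)^{C_0}.
\]
If $\lambda$ is known, the bound holds without the term $L^3K\sqrt T$.
\end{theorem}

The case $\lambda_K=1$ is one in which $\lambda$ is known. So, for long horizons, the second statement includes the rate $\tilde O(\sqrt{NT})$ for unknown multiplicative effects that Chen et al.\ (2026) ask about in their conclusion.

The pilot alone gives a bound with no additive term.

\begin{proposition}\label{prop:all}
In the general model with unknown $\lambda$, there is a policy with regret $O(NK^4L^{3/2}\sqrt T)$ for every $T$.
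\end{proposition}

\section{Lower Bound and Minimax Rates}\label{sec:lower}

The term $K\sqrt T$ in Theorem~\ref{thm:upper} comes from only $K-1$ extra parameters. It is nevertheless necessary, even in the smallest of our classes.

\begin{theorem}\label{thm:lower}
There are absolute constants $c>0$ and $K_0$ with the following property. Let $K\ge K_0$, $N\ge2K$ and $T\ge K^{56}$. There are revenues such that every policy has regret at least $cK\sqrt T$ on some instance of the framing model with unknown $\lambda$.
\end{theorem}

The construction has $\Omega(K)$ blocks of two adjacent positions. Each block can be filled in two nearly equivalent ways, and all other displays are much worse. Which way is better depends on a small change in $\lambda$ near the block. We offset that change by rescaling the attractions of the block's products, so their own sales reveal almost nothing. The remaining evidence is a small change in cannibalization, spread over the whole page. All blocks must then be learned from this aggregate signal, as in a linear bandit on a hypercube.

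For $2\le K\le N/4$ and $\lambda_K=1$, two lower bounds are known. Chen and Wang (2018) prove $\Omega(\min\{\sqrt{NT},T\})$ for position-free attractions. Chen et al.\ (2026, Theorem 3) prove $\Omega(\sqrt{KNT})$ for general attractions when $T\ge4KN/243$. Combining them with our results gives Table~\ref{tab:rates}.

\begin{corollary}\label{cor:rates}
There is an absolute constant $C$ such that the following holds for $2\le K\le N/4$ and $T\ge N^C$. With unknown $\lambda$, the minimax regret is $\tilde\Theta(\sqrt{NT}+K\sqrt T)$ in the framing and multiplicative models, and $\tilde\Theta(\sqrt{KNT})$ in the general model. With known $\lambda$, these rates are $\tilde\Theta(\sqrt{NT})$ and $\tilde\Theta(\sqrt{KNT})$. All rates are worst case over the quantities known to the platform.
\end{corollary}

\section{Conclusion}\label{sec:conclusion}

We determined the long-horizon minimax regret of joint assortment and positioning when customers see only an unobserved prefix of the display. An unknown depth distribution adds $\tilde\Theta(K\sqrt T)$. This is absorbed under general position effects. In the framing and multiplicative models it dominates whenever $N\ll K^2$, so in that regime knowing the scroll-depth distribution improves the order of the regret.

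Two questions remain open. The first is the exact rate for short and moderate horizons, which our large polynomial thresholds leave undecided. The second is computational. By simulation, a polynomial-time policy with regret $\poly\cdot\sqrt T$ would solve the offline problem to additive error $\epsilon$ in randomized time polynomial in $N$ and $1/\epsilon$. We do not know whether that is possible.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
Abbasi-Yadkori Y, P\'al D, Szepesv\'ari C (2011) Improved algorithms for linear stochastic bandits. \emph{NeurIPS}.

Abeliuk A, Berbeglia G, Cebrian M, Van Hentenryck P (2016) Assortment optimization under a multinomial logit model with position bias and social influence. \emph{4OR} 14(1):57--75.

Agrawal S, Avadhanula V, Goyal V, Zeevi A (2019) MNL-bandit: A dynamic learning approach to assortment selection. \emph{Operations Research} 67(5):1453--1485.

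Aouad A, Segev D (2021) Display optimization for vertically differentiated locations under multinomial logit preferences. \emph{Management Science} 67(6):3519--3550.

Berry ST (1994) Estimating discrete-choice models of product differentiation. \emph{RAND Journal of Economics} 25(2):242--262.

Chen N, Li A, Yang S (2020) Revenue maximization and learning in products ranking. arXiv:2012.03800.

Chen X, Dai S, Lyu J, Zhou Y (2026) Learning in position-aware multinomial logit bandits: From multiplicative to general position effects. arXiv:2605.17238.

Chen X, Wang Y (2018) A note on a tight lower bound for capacitated MNL-bandit assortment selection models. \emph{Operations Research Letters} 46(5):534--537.

Dani V, Hayes TP, Kakade SM (2008) Stochastic linear optimization under bandit feedback. \emph{COLT}.

D\"orfler F, Bullo F (2013) Kron reduction of graphs with applications to electrical networks. \emph{IEEE Transactions on Circuits and Systems I} 60(1):150--163.

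Du SS, Kakade SM, Lee JD, Lovett S, Mahajan G, Sun W, Wang R (2021) Bilinear classes: A structural framework for provable generalization in RL. \emph{ICML}.

Ferreira KJ, Parthasarathy S, Sekar S (2022) Learning to rank an assortment of products. \emph{Management Science} 68(3):1828--1848.

Gallego G, Li A, Truong VA, Wang X (2020) Approximation algorithms for product framing and pricing. \emph{Operations Research} 68(1):134--160.

Grant JA, Leslie DS (2023) Learning to rank under multinomial logit choice. \emph{Journal of Machine Learning Research} 24:1--49.

Hanke M, Neubauer A, Scherzer O (1995) A convergence analysis of the Landweber iteration for nonlinear ill-posed problems. \emph{Numerische Mathematik} 72:21--37.

Hendrickx JM, Olshevsky A, Saligrama V (2019) Graph resistance and learning from pairwise comparisons. \emph{ICML}.

Kiefer J (1961) Optimum designs in regression problems, II. \emph{Annals of Mathematical Statistics} 32(1):298--325.

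Kiefer J, Wolfowitz J (1960) The equivalence of two extremum problems. \emph{Canadian Journal of Mathematics} 12:363--366.

Kveton B, Szepesv\'ari C, Wen Z, Ashkan A (2015) Cascading bandits: Learning to rank in the cascade model. \emph{ICML}.

Lattimore T, Szepesv\'ari C (2020) \emph{Bandit Algorithms} (Cambridge University Press).

Luo Y, Sun WW, Liu Y (2025) Rate-optimal online learning for dynamic assortment selection with positioning. \emph{Operations Research}.

Lynden-Bell D (1971) A method of allowing for known observational selection in small samples applied to 3CR quasars. \emph{Monthly Notices of the Royal Astronomical Society} 155(1):95--118.

Russo D, Van Roy B (2013) Eluder dimension and the sample complexity of optimistic exploration. \emph{NeurIPS}.
\par}

\newpage
\setcounter{section}{0}
\renewcommand{\thesection}{EC.\arabic{section}}
\begin{center}\Large\bf Supplementary Materials\end{center}

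\section{Technical Lemmas}

We use the following standard facts.

\begin{enumerate}
\item[(F1)] If $\hat p$ is the mean of $n$ independent Bernoulli$(p)$ variables, then $\mathbb P(|\sqrt{\hat p}-\sqrt p|>\alpha)\le2e^{-n\alpha^2}$. This follows from the Chernoff bound and $\mathrm{kl}(x,p)\ge(\sqrt x-\sqrt p)^2$.
\item[(F2)] (Bernstein.) Take $n$ i.i.d.\ centered variables with variance at most $\sigma^2$ and magnitude at most $b$. With probability at least $1-2e^{-x}$, their mean has magnitude at most $\sigma\sqrt{2x/n}+bx/n$.
\item[(F3)] Let $\eta_s$ be martingale differences with $|\eta_s|\le2$, and let $u_s$ be predictable. With probability at least $1-e^{-x}$, we have $2\sum_{s\le t}u_s\eta_s\le\frac12\sum_{s\le t}u_s^2+16x$ for all $t$. This follows from Hoeffding's lemma and Ville's inequality.
\item[(F4)] (Abbasi-Yadkori et al.\ 2011, Lemma 11.) If $\varphi_t\in\mathbb R^m$, $\|\varphi_t\|\le b$ and $V_t=\nu I+\sum_{s<t}\varphi_s\varphi_s^\top$, then $\sum_{t\le n}\min\{1,\|\varphi_t\|_{V_t^{-1}}^2\}\le2m\log(1+nb^2/\nu)$.
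\item[(F5)] (Kron reduction; see D\"orfler and Bullo 2013.) In a connected resistor network with a set of terminals, there are $c_{jk}=c_{kj}\ge0$ such that terminal potentials $x$ produce the current $\sum_{j\ne k}c_{jk}(x_k-x_j)$ into terminal $k$. The sum $\sum_{j<k}c_{jk}(x_k-x_j)^2$ is the least energy of any potential that extends $x$.
\end{enumerate}

We also use the following implication for $x,y,u\ge0$:
\begin{equation}\label{eq:sqrt}
|x-y|\le u(\sqrt x+\sqrt y+u)\quad\Longrightarrow\quad|\sqrt x-\sqrt y|\le2u .
\end{equation}
It is clear if $\sqrt x+\sqrt y\le u$. Otherwise, divide by $\sqrt x+\sqrt y$.

\section{Proofs Omitted in Section~\ref{sec:upper}}

\subsection{Proof of Lemma~\ref{lem:inverse}}

A customer of depth $\ell\ge k$ buys at a position $j\ge k$ with probability $1-B_{k-1}/B_\ell$, and other customers never do. Hence $P_k=\Lambda_k-B_{k-1}q_k$. Subtracting $p_k=a_kq_k$ gives $P_{k+1}=\Lambda_k-B_kq_k$. The inequalities in (i) hold because $B_\ell\ge1$, $q$ is nonincreasing and $a_k\le1$.

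Multiplying the formula for $\rho_k^+$ by $a_k$ gives (ii). For (iii), note that $\prod_{l<k}\rho_l^+/\rho_l^-=B_{k-1}$ and $p_k/\rho_k^-=a_k/B_{k-1}$. For (iv), use $1+a_k\le B_\ell\le K(1+a_k)$ for $\ell\ge k$, together with $P_1=\sum_\ell\lambda_\ell(1-1/B_\ell)$. \qed

\subsection{Proof of Lemma~\ref{lem:network}}

Let $h=\max H$, and set $t_0=0$ and $1/q_0=0$. By Lemma~\ref{lem:inverse}(i), for $l\le h$,
\begin{equation}\label{eq:tau}
\tau_l:=t_l-t_{l-1}=\frac1{B_{l-1}}\Bigl(\frac1{q_l}-\frac1{q_{l-1}}\Bigr)\ge0 .
\end{equation}
So $(t_{j\wedge k})$ is positive semidefinite and $M$ is invertible.

Take a path on nodes $0,1,\dots,h$ with resistance $\tau_l$ between $l-1$ and $l$, contracting edges of resistance zero. For each $k\in H$, attach a leaf to node $k$ with resistance $1/p_k$. The terminals are node $0$ and the leaves. If node $0$ is grounded and currents $I_k$ enter at the leaves, the leaf potentials are
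\begin{equation}\label{eq:potential}
x_k=\frac{I_k}{p_k}+\sum_{l\le k}\tau_l\sum_{j\in H,\,j\ge l}I_j=(MI)_k .
\end{equation}
Thus (F5) gives the first part of \eqref{eq:lap}. The potential equal to one at leaf $k$ and zero elsewhere has energy $p_k$, so
\begin{equation}\label{eq:degree}
\sum_{j\ne k}c_{jk}\le p_k .
\end{equation}
Column $k$ of $M^{-1}$ therefore has $\ell_1$ norm at most $2p_k$, which is the second part.

Next, fix $l\le h$. Give leaf $k$ the potential $\mathbf 1\{k\ge l\}$, and give path node $j$ the potential $\min\{1,q_l/q_j\}$. This is consistent on contracted edges. By (F5),
\[
\sum_{j<l\le k}c_{jk}\le q_l^2\Bigl[\sum_{j<l}\frac{a_j}{q_j}+\sum_{j\le l}B_{j-1}\Bigl(\frac1{q_j}-\frac1{q_{j-1}}\Bigr)\Bigr]=B_{l-1}q_l,
\]
since the bracket telescopes to $B_{l-1}/q_l$. With \eqref{eq:tau} and $q_h\ge p_h\ge\underline p$, this gives
\begin{equation}\label{eq:cuts}
\sum_{l\le h}\tau_l\sum_{j<l\le k}c_{jk}\le1+\sum_{l=2}^h\Bigl(1-\frac{q_l}{q_{l-1}}\Bigr)\le1+\log\frac{q_1}{q_h}\le1+\log\frac1{\underline p}.
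\end{equation}

Finally, \eqref{eq:potential} also holds for vector entries with $I=M^{-1}x$. For $j<k$ it yields
\[
\|x_k-x_j\|\le\frac{\|I_k\|}{p_k}+\frac{\|I_j\|}{p_j}+\sum_{j<l\le k}\tau_l\sum_{i\in H}\|I_i\|,
\]
where the second term is omitted for $j=0$. Multiply by $c_{jk}$, sum, and apply \eqref{eq:degree} and \eqref{eq:cuts}. \qed

\subsection{Proof of Lemma~\ref{lem:warm}}

The first claim follows from Hoeffding's inequality and a union bound. A model in $\cM_0$ has $s_e\ge\kappa/2$ for heavy $e$ and $s_e\le2\kappa$ otherwise. Lemma~\ref{lem:inverse}(iv) then gives the second claim.

For the third, take compatible heavy pairs $e,e'$ at positions $j<k$, with attractions $a,b$. Let $p_j,p_k$ be the purchase probabilities of $\{e,e'\}$. By \eqref{eq:choice}, $s_{e'}/p_k=1+a/(1+b)$. By Lemma~\ref{lem:inverse}(ii), $(1+a)p_j+ap_k=(1+a)s_e$. With $u=a/(1+a)$ and $u'=b/(1+b)$, we obtain
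\[
u=\frac{s_e-p_j}{p_k},\quad a=\frac u{1-u},\quad u'=1-\frac{s_{e'}-p_k}{ap_k},\quad\Lambda_j=\frac{s_e}u,\quad\Lambda_k=\frac{s_{e'}}{u'} .
\]
Every fraction here lies in $[0,1]$. Also $p_k,a,u,u'\ge\kappa/4$ and $1-u\ge1/2$. Two models in $\cM_0$ agree on $s_e,s_{e'},p_j,p_k$ up to $2\kappa^7$. They therefore agree on $u$ and $a$ up to $O(\kappa^6)$, on $u'$ up to $O(\kappa^4)$, and on $\Lambda_j$ and $\Lambda_k$ up to $O(\kappa^3)$. Every heavy pair of an ordinary display is compatible with some heavy pair, so the claim follows. \qed

\subsection{Proof of Lemma~\ref{lem:pilot}}

By (F1) and a union bound, with high probability the true model is never deleted. We work on this event.

\step{Step I: a linear residual.}
Encode a candidate by $\vartheta'=(v'_{i,k},\,v'_{i,k}\Lambda'_k)_{i,k}\in[0,1]^{2NK}$, and let $\vartheta$ encode the truth. Primes mark the candidate's quantities. For a display $S$, let $\Delta=p'-p$ and $\Delta_{>k}=P'_{k+1}-P_{k+1}$. Define
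\[
g_k:=a'_k\Lambda'_k-B'_kp_k-a'_kP_{k+1}=B'_k\Delta_k+a'_k\Delta_{>k}.
\]
The equality is Lemma~\ref{lem:inverse}(ii) for the candidate. The first expression is affine in $\vartheta'$ and vanishes at $\vartheta$. It has at most $K+1$ nonzero linear coefficients, each of magnitude at most one. Hence there are vectors $\phi_{S,k}$, independent of the candidate, with
\[
\frac{g_k}{\alpha(\sqrt{p_k}+\alpha)}=\langle\phi_{S,k},\vartheta'-\vartheta\rangle,\qquad\|\phi_{S,k}\|^2\le\frac{2K}{\alpha^4}\le2KT^2 .
\]
For $j>k$ we have $p'_j\le q'_k$, so
\begin{equation}\label{eq:dom}
a'_k\sqrt{p'_j}\le\sqrt{p'_k}.
\end{equation}

\step{Step II: survivors have small residuals.}
Suppose the candidate survived a batch on $S$. Then $|\sqrt{p'_j}-\sqrt{p_j}|\le2\alpha$, so $|\Delta_j|\le4\alpha(\sqrt{p'_j}+\alpha)$ for all $j$. Using \eqref{eq:dom} and $B'_k\le k+1$, we get $|g_k|\le4(K+1)\alpha(\sqrt{p'_k}+\alpha)$. Thus $|\langle\phi_{S,k},\vartheta'-\vartheta\rangle|\le24K$.

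\step{Step III: small residuals imply accuracy.}
Suppose $|\langle\phi_{S,k},\vartheta'-\vartheta\rangle|\le\Gamma$ for all $k$, where $\Gamma\ge1$. Put $u=\Gamma\alpha\sqrt K$. The recursion $\Delta_{>k-1}=g_k/B'_k+(1-a'_k/B'_k)\Delta_{>k}$ gives
\[
|\Delta_{>k}|\le\sum_{j>k}|g_j|\le u\bigl(\sqrt{P_{k+1}}+u\bigr).
\]
By \eqref{eq:sqrt}, $\sqrt{P_{k+1}}\le\sqrt{P'_{k+1}}+2u$. Together with \eqref{eq:dom}, this gives
\[
|\Delta_k|\le|g_k|+a'_k|\Delta_{>k}|\le u\sqrt{p_k}+u\sqrt{Kp'_k}+4u^2 .
\]
Applying \eqref{eq:sqrt} with $2u\sqrt K$ in place of $u$ yields $|\sqrt{p'_k}-\sqrt{p_k}|\le4K\Gamma\alpha$.

\step{Step IV: some batch has small width.}
Let $S_b$ be the display of batch $b$, and let $V_b=I+\sum_{s<b}\sum_k\phi_{S_s,k}\phi_{S_s,k}^\top$. Since $Q\le T$,
\[
\log\det V_{Q+1}\le2NK\log(1+2K^2T^3)=O(NKL).
\]
The determinant at least doubles in batch $b$ if $\|\phi_{S_b,k}\|_{V_b^{-1}}>1$ for some $k$. By the choice of $Q$, some batch $b$ therefore has $\|\phi_{S_b,k}\|_{V_b^{-1}}\le1$ for all $k$.

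By Step II, every candidate alive at the start of that batch has $\|\vartheta'-\vartheta\|_{V_b}^2\le2NK+QK(24K)^2$. So Step III applies to $S_b$ with $\Gamma=O(K^{3/2}\sqrt Q)$. The width of $S_b$ is thus $O(K^{5/2}\sqrt Q\,\alpha)$, which is at most $\gamma$. This display has the largest width, widths never increase, and the true model survives. This proves \eqref{eq:pilot}. \qed

\subsection{Proof of Lemma~\ref{lem:linear}}

Since $n\ge\kappa^{-7}$ and $\gamma=\poly/\sqrt n$, the choice of $\kappa$ gives $\gamma\le\kappa^3$ and $2K\kappa^3\le\kappa'/2$. Fix $S\in\cA$. Write $H=H(S)$ and $\delta_j=p_j-\tilde p_j$ for $j\in[K]$.

\step{Step I: Taylor expansion in $p$.}
By \eqref{eq:pilot}, $|\delta_j|\le\gamma(\sqrt{p_j}+\sqrt{\tilde p_j})\le2\gamma$. Lemma~\ref{lem:warm} then gives
\begin{equation}\label{eq:sizes}
\begin{aligned}
&|\delta_j|\le3\gamma\sqrt\kappa&&\text{for }j\notin H,\\
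&\tfrac12\le p_j/\tilde p_j\le2\ \text{ and }\ |\delta_j|\le3\gamma\sqrt{p_j}&&\text{for }j\in H .
\end{aligned}
\end{equation}
This proves (a).

Let $k\in H$, with pair $e$. For $l\le k$ we have $\rho_l^\pm\ge p_k\ge\kappa'$. Also $|P_l-\tilde P_l|\le2K\gamma\le\kappa'/2$ for every $l$. So on the segment from $p$ to $\tilde p$, each of the at most $2K$ logarithms in $\Psi_k(\cdot,\Lambda)$ has argument at least $\kappa'/2$. Taylor's theorem at $p$ gives
\begin{equation}\label{eq:taylor}
\Bigl|\Psi_k(p,\Lambda)-\Psi_k(\tilde p,\Lambda)-\frac{\delta_k}{p_k}-\sum_{j=1}^Kt_{j\wedge k}\delta_j\Bigr|\le\poly\frac{\gamma^2}{\kappa^2}\le\poly\,\gamma\kappa .
\end{equation}

\step{Step II: features for the dependence on $\Lambda$.}
Let $x=\log v-\log\tilde v\in\cX_0$ and $F_l(c)=\log(\Lambda_l-c)-\log(\tilde\Lambda_l-c)$. Applying Lemma~\ref{lem:inverse}(iii) to both models gives the exact identity
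\begin{equation}\label{eq:exact}
\Psi_k(p,\Lambda)-\Psi_k(\tilde p,\Lambda)=x_e+\sum_{l\le k}F_l(\tilde P_l)-\sum_{l<k}F_l(\tilde P_{l+1}).
\end{equation}

Let $c_l$ be the largest $\tilde P_l(S')$ over those $S'\in\cA$ with a heavy position at least $l$. If there is no such display, the index $l$ never occurs in \eqref{eq:exact}. The number $c_l$ is known, and $F_l$ is evaluated only on $[0,c_l]$. By Step I and Lemma~\ref{lem:inverse}(i), both $\Lambda_l-c_l$ and $\tilde\Lambda_l-c_l$ are at least $\kappa'/2$. In the variable $\sigma=c_l-c+\kappa'/2\in[\kappa'/2,2)$, each logarithm in $F_l$ therefore has the form $\log(\sigma+\beta)$ with $\beta\ge0$.

Cover the range of $\sigma$ by $O(L)$ dyadic intervals $[u,2u)$. On such an interval, put $\omega=2\sigma/u-3\in[-1,1]$. Then
\[
\log(\sigma+\beta)=\log(3u/2+\beta)+\log(1+\varrho\omega),\qquad\varrho=\frac{u/2}{3u/2+\beta}\le\frac13 .
\]
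Since $\gamma\kappa\ge T^{-3/2}$, truncating the power series at degree $O(L)$ leaves an error of at most $\gamma\kappa$. All coefficients are $O(L)$.

Let $b_l(c)$ list the $O(L^2)$ functions $\mathbf 1\{\sigma\in[u,2u)\}\,\omega^r$ that arise in this way. Define the $l$th block of $\Phi_{S,k}$ as
\[
\mathbf 1\{l\le k\}\,b_l(\tilde P_l)-\mathbf 1\{l<k\}\,b_l(\tilde P_{l+1}),
\]
and let $y$ collect the coefficients of the $F_l$. The vector $y$ does not depend on $S$ or $k$. The right side of \eqref{eq:exact} equals $z_{S,k}$ up to $4K\gamma\kappa$.

\step{Step III: removing the positions outside $H$.}
Write $A\approx A'$ when $p_k|A-A'|\le\poly\,\gamma\sqrt\kappa$. By Steps I and II,
\[
z_{S,k}\approx\frac{\delta_k}{p_k}+\sum_{j=1}^Kt_{j\wedge k}\delta_j .
\]
By \eqref{eq:tau}, $0\le t_{j\wedge k}\le1/q_k\le1/p_k$. So \eqref{eq:sizes} allows us to drop the terms with $j\notin H$.

Now let $j\in H$ and $\bar p=\max\{p_j,p_k\}$. By \eqref{eq:jac} and Lemma~\ref{lem:inverse}(i), a position $l\notin H$ with $l<j\wedge k$ contributes $p_l/(\rho_l^-\rho_l^+)\le2\kappa/\bar p^2$ to $t_{j\wedge k}$. Multiplied by $p_k|\delta_j|\le3\gamma\bar p^{3/2}$, this is at most $6\gamma\kappa/\sqrt{\kappa'}=\poly\,\gamma\sqrt\kappa$. These contributions can be dropped too. Hence
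\begin{equation}\label{eq:reduced}
z_{S,k}\approx\frac{\delta_k}{p_k}+\sum_{j\in H}t^H_{j\wedge k}\delta_j,\qquad
t_i^H=\frac1{\rho_i^-}+\sum_{l\in H,\,l<i}\Bigl(\frac1{\rho_l^-}-\frac1{\rho_l^+}\Bigr).
\end{equation}
The same estimate for the pilot, with \eqref{eq:sizes}, gives
\begin{equation}\label{eq:reducedpilot}
(\tilde M_S\delta_S)_k\approx\frac{\delta_k}{\tilde p_k}+\sum_{j\in H}\tilde t^H_{j\wedge k}\delta_j .
\end{equation}

\step{Step IV: the two kinds of displays.}
Let $S$ be ordinary. By Lemma~\ref{lem:warm}, $|\Lambda_l-\tilde\Lambda_l|=O(\kappa^3)$ for $l\in H$. So corresponding denominators in \eqref{eq:reduced} and \eqref{eq:reducedpilot} differ by $O(K\kappa^3)$. All are at least $\kappa'$, so their reciprocals differ by at most $\poly\,\kappa$. Since $|\delta_j|\le2\gamma$, we get $z_{S,k}\approx(\tilde M_S\delta_S)_k$. By \eqref{eq:lap},
\[
\|\delta_S-\tilde M_S^{-1}z_S\|_1\le2\sum_{k\in H}\tilde p_k\bigl|(\tilde M_S\delta_S)_k-z_{S,k}\bigr|\le\poly\,\gamma\sqrt\kappa .
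\]
This is (b). If $\tilde\lambda=\lambda$, then $F_l=0$ and this argument applies to every display.

Let $S$ be solitary, so $H=\{k\}$. Then \eqref{eq:reduced} reads
\[
z_S\approx\delta_k\Bigl(\frac1{p_k}+\frac1{\Lambda_k-P_k}\Bigr).
\]
Both $s_e$ and $P_k$ lie in $[p_k,P_1]$, an interval of length at most $2K\kappa$. So $p_k$ and $P_k$ are within $3K\kappa$ of $\hat s_e$. Since $\Lambda_k\ge2s_e$ and $|\hat s_e-s_e|\le\kappa^7\le s_e/3$, we have $\hat s_e/\Lambda_k\le2/3$. For the same reasons, $\hat s_e$ and $\Lambda_k-\hat s_e$ are at least $p_k/2$.

Replacing $p_k$ and $P_k$ by $\hat s_e$ therefore changes the bracket by $O(K\kappa/p_k^2)$. Multiplied by $p_k|\delta_k|\le3\gamma p_k^{3/2}$, this is at most $\poly\,\gamma\sqrt\kappa$. Thus $z_S\approx\delta_k/\chi$, where $\chi=\hat s_e(1-\hat s_e/\Lambda_k)$. Multiplying by $\chi\le2Kp_k$ gives (c). \qed

\subsection{Proof of Lemma~\ref{lem:design}}

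Fix a basis of $\cU$ and extend it to $\cW$. Let $G_\cU(\mu)$ and $G_\cW(\mu)$ be the Gram determinants under $\|\cdot\|_\mu$, with an empty determinant equal to one. Maximize
\[
\frac1d\log G_\cU+\frac1D\log\frac{G_\cW}{G_\cU}
\]
over the distributions with $G_\cW>0$. The uniform distribution is one of them. Both $G_\cU$ and $G_\cW/G_\cU$ are bounded above, the latter because it is the determinant of a Schur complement. So the objective tends to $-\infty$ as $G_\cW\to0$, and a maximizer exists.

At the maximizer, the derivative toward the point mass at $S$ is nonpositive:
\[
\frac1d\Bigl(\sum_a\|u_a\|_S^2-\dim\cU\Bigr)+\frac1D\Bigl(\sum_b\|o_b\|_S^2-(\dim\cW-\dim\cU)\Bigr)\le0 .
\]
Since $\dim\cU\le d$ and $\dim\cW-\dim\cU\le D$, both bounds follow. \qed

\subsection{Proof of Lemma~\ref{lem:ordinary}}

The weights satisfy $w_{S,k}\ge1/K$ and $\sum_kw_{S,k}\le2$. With Lemma~\ref{lem:design}, this gives
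\begin{equation}\label{eq:norms}
\frac{\|f_S\|_1}{\sqrt2}\le\|f\|_S\le\sqrt K\|f_S\|_1,\qquad\text{and}\qquad\|f\|_S\le\sqrt{2(d+D)}\,\|f\|_\mu\ \text{ for }f\in\cW .
\end{equation}
Let $\xi(f)=\hat\ell(f)-\langle f,\delta\rangle_\mu$, which is linear in $f$ and has mean zero. Let $\Pi$ be the orthogonal projection onto $\cW$. Then
\[
\hat\delta=\Pi\delta+\hat u+\hat o,\qquad\hat u=\sum_a\xi(u_a)u_a,\qquad\hat o=\sum_b\xi(o_b)o_b .
\]

\step{Step I: one direction.}
Fix $f\in\cW$. Since $p_k\le2w_{S,k}$ on $H(S)$ and at most one $Y_{t,k}$ is nonzero, each summand of $\hat\ell(f)$ has second moment at most $6\|f\|_\mu^2$. Its magnitude is at most $2\sqrt{2K(d+D)}\,\|f\|_\mu$. As $n\ge K(d+D)L$, (F2) gives
\begin{equation}\label{eq:onedir}
|\xi(f)|\le C\sqrt{L/n}\,\|f\|_\mu
\end{equation}
except with probability $(3NT)^{-C'}$, where $C'$ can be made any constant by the choice of $C$. We apply this to $O(N^2K^2+D)$ arrays, all fixed before the sampling.

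\step{Step II: the bias and the depth block.}
By Lemma~\ref{lem:linear}(b), $\delta$ differs from an element of $\cW$ by an array $E$ with $\|E_S\|_1\le\zeta$. Since $\Pi\delta-\delta=\Pi E-E$, \eqref{eq:norms} gives $\|(\Pi\delta-\delta)_S\|_1\le\poly\,\zeta\le n^{-1/2}$.

By \eqref{eq:onedir} for the $o_b$, Cauchy--Schwarz and Lemma~\ref{lem:design}, $\|\hat o_S\|_1=O(D\sqrt{L/n})$.

\step{Step III: the attraction block.}
Choose $x^a\in\cX_0$ with $(u_a)_S=\tilde M_S^{-1}x_S^a$ for all ordinary $S\in\cA$. For each pair $e$, define the vector $\mathbf x_e=(x_e^a)_a$ and the number $\hat x_e=\sum_a\xi(u_a)x_e^a$. Set both to zero for the outside option. Then
\[
\hat x_e-\hat x_{e'}=\xi\Bigl(\sum_a(x_e^a-x_{e'}^a)u_a\Bigr).
\]
So \eqref{eq:onedir} gives $|\hat x_e-\hat x_{e'}|\le C\sqrt{L/n}\,\|\mathbf x_e-\mathbf x_{e'}\|$ for all $e,e'$, including the outside option.

Fix any ordinary $S\in\cA$ and index its heavy pairs by their positions. We have $\hat u_S=\tilde M_S^{-1}\hat x_S$. Lemma~\ref{lem:network}, with $\underline p=\kappa'$, gives
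\[
\|\hat u_S\|_1\le2\sum_{j<k}c_{jk}|\hat x_k-\hat x_j|\le C\sqrt{\frac Ln}\sum_{j<k}c_{jk}\|\mathbf x_k-\mathbf x_j\|\le\frac{CL^{3/2}}{\sqrt n}\sum_{k\in H(S)}\Bigl(\sum_a(u_a)_{S,k}^2\Bigr)^{1/2}.
\]
By Cauchy--Schwarz and Lemma~\ref{lem:design}, the last sum is at most $(\sum_kw_{S,k})^{1/2}(\sum_a\|u_a\|_S^2)^{1/2}\le2\sqrt d$. Adding the three bounds completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:solitary}}

Any two isolated pairs share a product or a position. Pairwise intersecting edges of a bipartite graph form a star. So either all isolated pairs share one product or all share one position, and there are at most $N$ of them. We keep only those that occur in $\cA$.

\step{Step I: removing the intercepts.}
For each isolated $e$, fix a display $S_e\in\cA$ that contains it. Offering $S_e$ for $\lfloor n/N\rfloor$ rounds estimates $\delta_{S_e}$ to within $O(\sqrt{NL/n})$, for all $e$, except with probability $1/(8T^2)$.

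It remains to estimate $f(S)=\delta_S-\delta_{S_e}$, where $e=(i,k)$ is the isolated pair of $S$. Offering $S$ and $S_e$ once each gives an unbiased observation of $f(S)$ with noise of magnitude at most two.

Let $\psi_S=\hat s_e(\Phi_{S,k}-\Phi_{S_e,k})$, and consider the functions
\[
g(S)=(1-\hat s_e\xi_k)\langle\psi_S,y\rangle,
\]
where $y\in[-CL,CL]^D$ and $0\le\hat s_e\xi_k\le2/3$ for all isolated $e=(i,k)$. By Lemma~\ref{lem:linear}(c), the choice $\xi_k=1/\Lambda_k$ gives a function within $2\zeta\le2/\sqrt n$ of $f$.

The family has at most $D+K$ parameters, whose ranges and Lipschitz constants are polynomial in $NT$. It therefore contains a uniform $n^{-1/2}$-net $\cG$ with $\log|\cG|=O(DL)$. Fix $g^\star\in\cG$ with $\|g^\star-f\|_\infty\le3/\sqrt n$.

\step{Step II: differences are comparable to linear functions.}
There are vectors $\varphi_S,\vartheta_g\in\mathbb R^{2D}$, with norms polynomial in $NT$, such that
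\begin{equation}\label{eq:compare}
\tfrac13|\langle\varphi_S,\vartheta_g\rangle|\le|g(S)-g^\star(S)|\le|\langle\varphi_S,\vartheta_g\rangle| .
\end{equation}
If the isolated pairs share a position $k$, then $g$ is linear in $(y,\xi_ky)$ and the claim is immediate. If they share a product, then $k$ determines $e$. With $\chi_k=1-\hat s_e\xi_k\in[1/3,1]$,
\[
g(S)-g^\star(S)=\chi_k\bigl[\langle\psi_S,y\rangle-g^\star(S)/\chi_k\bigr].
\]
The bracket is linear in $(y,(1/\chi_k)_k)$, which proves \eqref{eq:compare}. The procedure below does not need to know these vectors.

\step{Step III: sequential least squares.}
Start with all of $\cG$. In each of $n$ steps, choose a solitary $S_t\in\cA$ on which the remaining functions differ most, and observe an estimate $Z_t$ of $f(S_t)$. Let $\mathcal L_t(g)=\sum_{s\le t}(g(S_s)-Z_s)^2$. Delete $g$ if $\mathcal L_t(g)>\min_\cG\mathcal L_t+\beta$, where $\beta=36+16\log(8T^2|\cG|)$. Return any survivor.

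Put $u_s=g(S_s)-g^\star(S_s)$. Then
\[
\mathcal L_t(g)-\mathcal L_t(g^\star)=\sum_{s\le t}\bigl[u_s^2+2u_s(g^\star-f)(S_s)-2u_s(Z_s-f(S_s))\bigr].
\]
The middle term is at least $-u_s^2/4-36/n$. By (F3) and a union bound over $\cG$, except with probability $1/(8T^2)$, the sum is at least $\frac14\sum_{s\le t}u_s^2-\beta$ for all $g$ and $t$. So $g^\star$ is never deleted, and every survivor of step $t$ has $\sum_{s\le t}u_s^2\le8\beta$.

Let $V_t=\nu I+\sum_{s<t}\varphi_{S_s}\varphi_{S_s}^\top$ with $1/\nu=1+\max_g\|\vartheta_g\|^2$. By \eqref{eq:compare}, every function alive at the start of step $t$ has $\|\vartheta_g\|_{V_t}^2\le1+72\beta$. Since $n\ge CDL$, (F4) gives a step with $\|\varphi_{S_t}\|_{V_t^{-1}}^2=O(DL/n)$. At that step, the remaining functions differ by $O(DL/\sqrt n)$ on $S_t$, and hence on every solitary display. The returned function is therefore within $O(DL/\sqrt n)$ of $f$. Adding the estimate of $\delta_{S_e}$ gives $\hat\delta_S$. \qed

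\subsection{Proofs of Theorem~\ref{thm:upper} and Proposition~\ref{prop:all}}

We use one high-probability event for the warm start and three for each completed phase. All of them hold except with probability $1/T$, and their failure contributes at most one to the regret.

On these events, Lemmas~\ref{lem:linear}(a), \ref{lem:ordinary} and~\ref{lem:solitary} give $|\hat R(S)-R(S)|\le\varepsilon_n$ for all active $S$. Here we use $r_i\le1$, $d\ge N$ and $D=O(KL^2)$. So an optimal display is never removed, and every display that survives the phase loses at most $4\varepsilon_n$ per round.

The next phase has at most $10n$ rounds and offers only such displays. Its regret is at most $40n\varepsilon_n$. Summing over the doubling values $n\le T$ gives $O(L^{3/2}\sqrt{dT}+L^3K\sqrt T)$. The warm start and the first phase last $O(N^2K^2L\kappa^{-14})\le(NL)^{C_0}$ rounds.

When $\lambda$ is known, the last statement of Lemma~\ref{lem:linear} lets us apply Lemma~\ref{lem:ordinary} to all displays with $\cW=\cU$. This removes the second term and proves Theorem~\ref{thm:upper}.

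For Proposition~\ref{prop:all}, omit the warm start and both corrections. Start with $n=Q$, and run the pilot on the set of all models. By \eqref{eq:pilot}, its revenue error is at most $\gamma\sum_k(\sqrt{p_k}+\sqrt{\tilde p_k})\le2\gamma\sqrt K$. Use this as $\varepsilon_n$. The same summation gives $O(NK^4L^{3/2}\sqrt T)$, and the first phase costs at most $\min\{Q,T\}\le\sqrt{QT}$. \qed

\section{Proofs Omitted in Section~\ref{sec:lower}}

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $c_0\in(0,1]$ be a small absolute constant, fixed in Step IV. The constants in $O(\cdot)$ do not depend on it. Set
\[
m=\lfloor K/4\rfloor,\qquad\tau=K^{-2},\qquad\epsilon=c_0K^2/\sqrt T,\qquad\beta=K^7\epsilon,\qquad\iota=\beta K^5 .
\]
Since $T\ge K^{56}$, we have $\epsilon\le K^{-26}$. Hence $\iota\le K^{-14}$ and $\iota^2\le\epsilon\tau$.

\step{Step I: an objective maximized on a hypercube.}
Give $4m$ products the labels $1,\dots,4m$, and give the remaining $N-4m\ge K$ products the label $0$. A product with label $y$ has baseline attraction $\bar v(y)=1/K+\tau y\le2/K$. In this proof, $a_k$ and $B_\ell$ are computed from baseline attractions unless stated otherwise.

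A display is \emph{full} if it has no empty position. A full display with labels $y_1,\dots,y_K$ has
\[
B_\ell=1+\frac\ell K+\tau\sum_{k\le\ell}y_k\in[1,3].
\]
Let $c_k=2m+1-k$. A full display is \emph{balanced} if the following three conditions hold:
\begin{itemize}
\item $y_k\in\{2c_k-1,2c_k\}$ for $k\le2m$;
\item $y_k=0$ for $k>2m$;
\item for each $j\in[m]$, exactly one of $y_{2j-1},y_{2j}$ is even.
\end{itemize}
Its \emph{type} $s\in\{\pm1\}^m$ has $s_j=1$ when $y_{2j-1}$ is even. Every type occurs.

Let $B_\ell^-\le B_\ell^+$ be the smallest and largest values of $B_\ell$ on balanced displays. For $\ell=2j-1<2m$ they differ by $\tau$, and $B_\ell=B_\ell^+$ exactly when $s_j=1$. For other $\ell$ they coincide, and we write $B_\ell^\circ$. Put $A=B_{2m}^\circ$, $b=1-2m/K\ge1/2$ and $E=B_K^\circ=A+b$.

With $W=1200K^5$, define
\[
g(y)=-\frac{E\tau}4y(y+1)-\frac{WE^2}{2A^2}\tau y,\qquad\mu_\ell=B_\ell^-B_\ell^++W\mathbf 1\{\ell=2m\},
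\]
and for full displays,
\[
F(S)=\frac{\sum_kg(y_k)}{B_K}-\sum_{\ell\le2m}\frac{\mu_\ell}{B_\ell}.
\]
We claim that $F$ is constant on balanced displays, and smaller by at least $\tau^2/3$ on all other full displays.

Write $F=F_1+WF_2$, where $WF_2$ collects the terms containing $W$. Then $F_1\in[-6K,0]$. Since $\tau\sum_ky_k=B_K-2$, we have $F_2=\text{const}+E^2/(A^2B_K)-1/B_{2m}$. With $B=B_{2m}$, this rearranges to
\[
F_2=\text{const}-\frac{b(B-A)^2}{A^2B(B+b)}-\frac{E^2}{A^2}\Bigl(\frac1{B+b}-\frac1{B_K}\Bigr).
\]
Both $B-A$ and $B_K-B-b$ are multiples of $\tau$, and the latter is nonnegative. So unless $B_{2m}=A$ and $B_K=E$, the term $WF_2$ is below its balanced value by at least $W\tau^2/162>7K$. The claim holds for such displays.

Now suppose $B_{2m}=A$ and $B_K=E$, so that $y_k=0$ for $k>2m$. We use the identities
\[
-\frac{B^-B^+}B=B-B^--B^+-\frac{(B-B^-)(B-B^+)}B,\qquad\sum_{\ell\le2m}B_\ell=\text{const}+\tau\sum_{k\le2m}c_ky_k .
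\]
They give
\[
F_1=\text{const}-\frac\tau4\sum_{k\le2m}(y_k-2c_k)(y_k-2c_k+1)-\sum_{\ell\le2m}\frac{(B_\ell-B_\ell^-)(B_\ell-B_\ell^+)}{B_\ell}.
\]
By integrality, each subtracted term is either zero or at least $\tau^2/3$. They all vanish exactly when $S$ is balanced. This proves the claim.

\step{Step II: the baseline instance.}
Give a product with label $y$ the revenue
\[
r(y)=\frac13+\frac{1/(3K)+\beta g(y)}{\bar v(y)} .
\]
Let $\bar\lambda_\ell=3\beta\mu_\ell/(1-\ell/K)$ for $\ell\le2m$, and put the remaining mass on depth $K$. We have $|g|=O(K^4)$ and $\sum_{\ell\le2m}\bar\lambda_\ell=O(\iota)$. So for large $K_0$, the revenues lie in $[0,1]$ and $\bar\lambda$ is a distribution.

On a full display, a customer of depth $\ell$ yields expected revenue
\begin{equation}\label{eq:depthrev}
R_\ell(S)=\frac13-\frac{1-\ell/K}{3B_\ell}+\frac{\beta\sum_{k\le\ell}g(y_k)}{B_\ell}.
\end{equation}
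Averaging over $\bar\lambda$, the baseline revenue of a full display is
\begin{equation}\label{eq:baserev}
\bar R(S)=\tfrac13+\beta F(S)+O(\iota^2),
\end{equation}
and $\beta F(S)=O(\iota)$. The same computation at depth $K$ shows that a display with an empty position earns at most $\frac13-\frac1{9K}+O(\iota)$.

\step{Step III: the hidden perturbations.}
Describe an instance by the coordinates $(\lambda,(v_i/\bar v_i)_i)$, with the $\ell_1$ norm on the first part plus the $\ell_\infty$ norm on the second. For $j\in\{2,\dots,m\}$, define a direction $d_j$ as follows:
\begin{itemize}
\item it changes $(\lambda_{2j-2},\lambda_{2j-1},\lambda_{2j})$ by $(-1,2,-1)$;
\item it changes $v_i/\bar v_i$ by $-E/B_{2j-2}^\circ$ for the two products that balanced displays use at position $2j-1$;
\item it changes $v_i/\bar v_i$ by $E/B_{2j}^\circ$ for the two products that balanced displays use at position $2j$.
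\end{itemize}
Each $d_j$ has norm $O(1)$. For $\omega\in\{\pm1\}^{\{2,\dots,m\}}$, instance $\omega$ is the baseline plus $\epsilon\sum_j\omega_jd_j$. It is a valid framing model, because $\bar\lambda_\ell\ge3\beta\ge2\epsilon$ for $\ell\le2m$.

Call $(\lambda_K=1,\ v=\bar v)$ the \emph{origin}. The baseline and all instances are within $O(\iota)$ of it. Consider the region where $\lambda_K\ge1/2$ and $v_i/\bar v_i\in[1/2,2]$. There the MNL denominators lie in $[1,5]$ and are affine with Lipschitz constant at most two, and $q_k\ge1/10$. Hence $R(S)$ and the log-probability of each possible choice have first and second derivatives of norm $O(1)$, uniformly in $S$.

Fix a balanced $S$, and let a dot denote the derivative along $d_j$ at the origin. Since $|a_{2j}-a_{2j-1}|\le3\tau$ and $a_k\le2/K$,
\[
\chi:=\frac2{B_{2j-1}}-\frac1{B_{2j-2}}-\frac1{B_{2j}}=\frac1{B_{2j-1}}\Bigl(\frac{a_{2j}}{B_{2j}}-\frac{a_{2j-1}}{B_{2j-2}}\Bigr)=O(\tau).
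\]
Also $\dot B_K=EB_{2j-1}\chi=O(\tau)$. At the origin, $q_k=1/E$ and $\dot q_k=\sum_{\ell\ge k}\dot\lambda_\ell/B_\ell-\dot B_K/E^2$, where
\[
\sum_{\ell\ge k}\frac{\dot\lambda_\ell}{B_\ell}=
\begin{cases}
\chi,&k\le2j-2,\\
\chi+1/B_{2j-2},&k=2j-1,\\
-1/B_{2j},&k=2j,\\
0,&k>2j.
\end{cases}
\]
In $\dot p_k/p_k=\dot a_k/a_k+E\dot q_k$, the terms of constant order cancel. So every choice, including no purchase, has $\dot p_k/p_k=O(\tau)$. Since $\iota\le\tau$, the same bound holds on the segment between any two instances.

Let $\omega^{(j)}$ be $\omega$ with coordinate $j$ flipped. The one-round log-likelihood ratio between these two instances is thus $O(\epsilon\tau)$ on balanced displays, and it is $O(\epsilon)$ on all displays. Bounding the KL divergence by the $\chi^2$ divergence, the one-round divergence is
\begin{equation}\label{eq:kl}
O(\epsilon^2\tau^2)\ \text{ on balanced displays},\qquad O(\epsilon^2)\ \text{ on all displays}.
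\end{equation}

We turn to revenue. First evaluate $\dot R(S)$ at the origin with the term $\beta g$ removed from the revenues. Then $R_K=1/3$ and $a_k(r(y_k)-1/3)=1/(3K)$, so
\[
\dot R(S)=2R_{2j-1}-R_{2j-2}-R_{2j}+\frac1{3KE}\sum_k\frac{\dot a_k}{a_k}.
\]
Only $R_{2j-1}$ varies over balanced displays. By \eqref{eq:depthrev}, $\dot R(S)=\text{const}_j+\varrho_js_j$, where
\[
\varrho_j=\frac{\bigl(1-(2j-1)/K\bigr)\tau}{3B_{2j-1}^-B_{2j-1}^+}\ge\frac\tau{54}.
\]
Moving to the baseline and restoring the revenues changes the derivative by $O(\iota)$. The total perturbation has norm $O(K\epsilon)=O(\iota)$. By Taylor's theorem, \eqref{eq:baserev} and Step I, balanced displays therefore satisfy
\begin{equation}\label{eq:cube}
R^\omega(S)=C_\omega+\epsilon\sum_{j=2}^m\varrho_j\omega_js_j+O(\epsilon\tau),
\end{equation}
where $C_\omega$ does not depend on $S$.

In every instance, an unbalanced full display loses at least $\beta\tau^2/3-O(\iota^2)-O(K\epsilon)\ge K^3\epsilon/4$. A display that is not full loses at least $\frac1{9K}-O(\iota)\ge K^3\epsilon/4$.

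\step{Step IV: final regret bound synthesis.}
Fix a policy. We may assume that its regret is at most $c_0K\sqrt T$ on every instance $\omega$, since otherwise we are done. Its expected number of unbalanced rounds is then at most $4c_0K\sqrt T/(K^3\epsilon)=4\tau^2T$.

By \eqref{eq:kl} and the chain rule, the divergence between the histories under $\omega$ and $\omega^{(j)}$ is $O(\epsilon^2\tau^2T)=O(c_0^2)$. Choose $c_0$ so that this is at most $1/8$. By Pinsker's inequality, the total variation distance is at most $1/4$.

Let $s_t$ be the type of $S_t$ if it is balanced, and the all-ones vector otherwise. For uniformly random $\omega$, it follows that $\mathbb P(s_{t,j}\ne\omega_j)\ge3/8$ for all $t$ and all $j\ge2$. By \eqref{eq:cube} and the bounds for unbalanced displays, the regret in round $t$ is at least
\[
\frac{\epsilon\tau}{27}\,\bigl|\{j\ge2:s_{t,j}\ne\omega_j\}\bigr|-O(\epsilon\tau).
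\]
Since $\epsilon\tau=c_0/\sqrt T$, the regret averaged over $\omega$ is at least
\[
c_0\sqrt T\Bigl(\frac{m-1}{72}-O(1)\Bigr)\ge cK\sqrt T
\]
once $K_0$ is large enough. \qed

\subsection{Proof of Corollary~\ref{cor:rates}}

For $T\ge N^C$, the additive term in Theorem~\ref{thm:upper} is $O(\sqrt T)$. The upper bounds follow from $d\le2N$ in the framing and multiplicative models, and from $K^2\le d=NK$ in the general model.

The multiplicative model contains the framing model, through $\theta\equiv1$. Every class allows $\lambda_K=1$. So the two cited lower bounds give the terms $\sqrt{NT}$ and $\sqrt{KNT}$. Theorem~\ref{thm:lower} gives the term $K\sqrt T$ for $K\ge K_0$, and for smaller $K$ that term is $O(\sqrt{NT})$. \qed

\end{document}
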